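# Differentiability of Mappings with Unbounded Approximations and a Characterization of Separable UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a separable Banach space ordered by a closed convex cone $C$ with nonempty interior, and let $n\ge2$. We prove that every $C$-monotone operator from $\mathbb R^n$ to $L(\mathbb R^n,Y)$ is Fréchet differentiable almost everywhere if and only if $C$ is well-based and $Y$ has the UMD property. The same conditions characterize the existence almost everywhere of second-order expansions for continuous mappings that are $C$-convex or $C$-concave in each variable. Under these conditions, an arbitrary mapping from $\mathbb R^n$ to $Y^m$ is Fréchet differentiable at almost every point where it has a nondegenerate first-order approximation. The approximation may be unbounded and may depend on the point in any manner. A second-order version holds when the first-order part is a singleton.

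**Key Words.** First and second-order approximations, vector optimization, cone-monotone operators, Mignot's theorem, Denjoy–Young–Saks theorem, UMD spaces.

## 1. Introduction

Let $Y\neq\{0\}$ be a separable real Banach space, and let $C\subseteq Y$ be a closed convex cone with nonempty interior. Khanh and Tuan (Ref. 1) obtained optimality conditions for vector problems such as

$$\text{(P)}\qquad \min f(x),\ \text{ s.t. } x\in\mathbb R^n,$$

using the approximations of Refs. 2–3 in place of derivatives. Their approximations may be unbounded, so their data may be discontinuous. This raises a basic question: how far from differentiable can such data be? For reflexive $Y$, bounded approximations force differentiability almost everywhere, by Stepanov's theorem. The set of all operators approximates every mapping and forces nothing. The aim of this paper is to treat the unbounded sets in between.

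A model case is given by the $C$-monotone operators of vector variational inequalities (Ref. 4). These are the mappings $T:\mathbb R^n\to L(\mathbb R^n,Y)$ such that

$$(T(y)-T(x))(y-x)\in C\qquad\text{for all }x,y.$$

For $Y=\mathbb R$ and $C=\mathbb R_+$, they are differentiable almost everywhere by Mignot's theorem (Ref. 5). We show that, for $n\geq 2$, this theorem holds in $(Y,C)$ exactly when $C$ is well-based and $Y$ has unconditional martingale differences (UMD). Thus the Radon–Nikodým property, which governs Rademacher's theorem, is not enough, and neither is reflexivity. Sufficiency follows from a pointwise theorem for all approximations satisfying a nondegeneracy condition. That theorem assumes no measurability, and to our knowledge it is new even for mappings from $\mathbb R^n$ to $\mathbb R^m$.

There are three groups of related results.

The Denjoy–Young–Saks theorem and its extensions to several variables (Ref. 6) derive differentiability of real functions from one-sided bounds. Versions on Banach spaces are given in Refs. 7–8, and vector-valued mappings dominated by cone-monotone functions are treated in Ref. 9. In our setting, the scalarization that is bounded on one side may change with both the direction and the point.

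Fields of bounded deformation are approximately differentiable almost everywhere (Refs. 10–11). The theory extends to other elliptic operators and can be described by finitely many slicing directions (Refs. 12–13). These results assume fixed coefficients and integral bounds on an open set. Our hypothesis holds only at the points of an arbitrary set. Moreover, freezing the scalarizations produces an error proportional to the full gradient, which an $L^1$ estimate cannot absorb because of Ornstein's non-inequality (Ref. 14). We overcome this by working at a single variable scale, chosen by a stopping rule.

Finally, UMD is known to be necessary for $L^p$ inequalities between second partial derivatives (Refs. 15–16), and it is connected with delta-convex quadratic forms (Ref. 17). Our counterexamples use Burkholder's extrapolation (Ref. 18) and Bourgain's method of rapidly increasing frequencies (Ref. 19), as in Ref. 15.

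Section 2 contains the definitions and the main theorem. Section 3 proves the central estimate, and Section 4 applies it to approximations. Section 5 proves necessity.

## 2. Nondegenerate Approximations

We write $B(x,r)$ for an open Euclidean ball, $S$ for the unit sphere of $\mathbb R^n$, $B_Y$ for the closed unit ball of $Y$, and $|E|$ for Lebesgue measure. The function $d_C(z)=\operatorname{dist}(z,C)$ is sublinear and 1-Lipschitz. For $\lambda\in\mathbb R^m$ and $w\in Y^m$, put

$$\lambda\cdot w=\sum_j\lambda_jw_j\in Y,\qquad \|w\|=\max_{|\lambda|\le1}\|\lambda\cdot w\|.$$

This identifies $Y^m$ with $L(\mathbb R^m,Y)$. Throughout, $k\in\{1,2\}$, and $\mathcal P$ is the space of polynomial mappings $\mathbb R^n\to Y^m$ of degree less than $k$. A mapping $f$ has an *expansion of order $k$* at $x$ if $f(y)=P(y)+o(|y-x|^k)$ for a polynomial $P$ of degree at most $k$ with $P(x)=f(x)$. For $k=1$, this is Fréchet differentiability.

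**Definition 2.1.** See Refs. 1–3. Let $f:\mathbb R^n\to Y^m$.

(i) A set $A$ of linear mappings is a first-order approximation of $f$ at $x$ if
$$f(x+h)-f(x)\in A[h]+o(|h|),\qquad A[h]:=\{Mh:M\in A\}.$$

(ii) Let $f$ be Fréchet differentiable at $x$ and let $A$ be a set of bilinear mappings. Then $(\{f'(x)\},A)$ is a second-order approximation of $f$ at $x$ if
$$f(x+h)-f(x)-f'(x)h\in A[h]+o(|h|^2),\qquad A[h]:=\{M(h,h):M\in A\}.$$

In these two cases we call $A$ an approximation of order $1$ or $2$, respectively.

**Definition 2.2.** A vector $\lambda\in\mathbb R^m$ *controls* $A$ in the direction $h$ if
$$\sup_{w\in A[h]}d_C(\lambda\cdot w)<\infty.$$
The set $A$ is *nondegenerate* if, for every $v\in\mathbb R^m\setminus\{0\}$, the set
$$\{h\in S:\ \text{some }\lambda\text{ with }\langle\lambda,v\rangle<0\text{ controls }A\text{ in the direction }h\}$$
has nonempty interior in $S$.

**Remark 2.1.** Bounded sets are nondegenerate. Adding a bounded set, or applying an invertible real $m\times m$ matrix, preserves nondegeneracy. For $Y=\mathbb R$ and $C=\mathbb R_+$, the separation theorem shows that a nonempty $A$ is degenerate exactly when some $v\ne0$ is a recession direction of $\operatorname{clco}A[h]$ for a dense set of $h$.

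**Example 2.1.** Let $m=n$ and $A=\{M:h\cdot Mh\in C\text{ for all }h\}$. The vector $\lambda=h$ controls $A$ in the direction $h$, so $A$ is nondegenerate. It approximates every $C$-monotone operator at every point. Indeed, let $h\in S$ and $h\cdot w\in C$. Writing $zh=(h_1z,\dots,h_nz)$ for $z\in Y$, put
$$Mu=\langle h,u\rangle w-(u\cdot w)h+\langle h,u\rangle(h\cdot w)h .$$
Then $Mh=w$ and $u\cdot Mu=\langle h,u\rangle^2\,h\cdot w\in C$.

**Example 2.2.** Let $Y=\mathbb R$, $C=\mathbb R_+$, $\lambda(h)=(h_1^3,h_1^2h_2,h_1h_2^2,h_2^3)$, and
$$A=\{M\in L(\mathbb R^2,\mathbb R^4):\langle\lambda(h),Mh\rangle\ge0\text{ for all }h\}.$$
A nonzero cubic form takes negative values, so $A$ is nondegenerate. The set $A$ contains the span of the mappings $h\mapsto h_2e_j-h_1e_{j+1}$, $j=1,2,3$. Hence $A[h]\supseteq\lambda(h)^\perp$, and only multiples of $\lambda(h)$ control $A$. So the controlling vectors can be taken neither constant in $h$, as for cone-monotone functions, nor linear in $h$, as for monotone operators.

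**Definition 2.3.**

(i) The cone $C$ is *well-based* if there is $\ell\in Y^*$ with $\|z\|\le\ell(z)$ for all $z\in C$.

(ii) See Ref. 20. The space $Y$ is *UMD* if there is $\beta$ such that
$$\mathbb E\Big\|\sum_j\varepsilon_jr_jv_j\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_jr_jv_j\Big\|^2$$
for all finite sums in which the $r_j$ are independent symmetric random signs, $v_j=v_j(r_1,\dots,r_{j-1})\in Y$, and $\varepsilon_j=\pm1$.

By a theorem of Maurey, (ii) is equivalent to the usual definition with general martingales (Ref. 20, Chapter 4). If $C$ is well-based and $b=1+\|\ell\|$, then for all $z\in Y$,

$$\|z\|\le\ell(z)+b\,d_C(z),\qquad \|z\|\le b\max\{d_C(z),d_C(-z)\}.\tag{1}$$

We use the following known facts.

**(F1)** A UMD space $Y$ is reflexive. Hence Lipschitz mappings $\mathbb R^n\to Y^m$ are differentiable almost everywhere (Ref. 20). In particular, $C^{k-1,1}$ mappings have expansions of order $k$ almost everywhere.

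**(F2)** If $Y$ is UMD, a scalar Fourier multiplier that is smooth off the origin and homogeneous of degree zero is bounded on $L^2(\mathbb R^n;Y)$ (Ref. 21; Ref. 20, Chapter 5). Off the origin, its kernel satisfies $|D^k\mathcal K(x)|\le c|x|^{-n-k}$ (Ref. 22). Both bounds are controlled by $Y$, $n$ and finitely many derivatives of the symbol on $S$.

**(F3)** Let $K$ be compact and let $P_x\in\mathcal P$, $x\in K$, satisfy $\|P_x-P_y\|\le c|x-y|^k$ on $B(x,|x-y|)$. Then some $\varphi\in C^{k-1,1}(\mathbb R^n,Y^m)$ satisfies $\varphi(x)=P_x(x)$ on $K$. This is Whitney's theorem (Ref. 22, Chapter VI), whose linear extension formula applies to Banach-valued data.

**Theorem 2.1.** Assume that $Y$ is separable, $\operatorname{int}C\neq\emptyset$ and $n\ge2$. The following statements are equivalent.

(i) $C$ is well-based and $Y$ is UMD.

(ii) For every $m$, every mapping $f:\mathbb R^n\to Y^m$ is Fréchet differentiable at almost every point where it has a nondegenerate first-order approximation.

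(iii) Every $C$-monotone operator $T:\mathbb R^n\to L(\mathbb R^n,Y)$ is Fréchet differentiable almost everywhere.

(iv) If $f:\mathbb R^n\to Y$ is continuous and, for each $i$, either $f$ or $-f$ is $C$-convex in the variable $x_i$, then $f$ has an expansion of order $2$ almost everywhere.

If (i) fails, there are continuous mappings for which the conclusions of (ii)–(iv) fail almost everywhere.

Every Banach space has a well-based cone with nonempty interior, namely $\{z:\|z\|\le\ell(z)\}$ with $\|\ell\|>1$. So Theorem 2.1 characterizes the UMD property among separable spaces.

## 3. One-Sided Bounds on a Compact Set

In this section, $C$ is well-based and $Y$ is UMD. Fix pairs $(\lambda_i,h_i)$, $i=1,\dots,N$, with $|\lambda_i|\le1$ and $h_i\in S$. Assume that, for some $\kappa>0$,

$$\max_i|\langle\lambda_i,v\rangle|\,|\langle h_i,\xi\rangle|\ge\kappa|v||\xi|\qquad(v\in\mathbb R^m,\ \xi\in\mathbb R^n).\tag{2}$$

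Applying elements of $Y^*$ coordinatewise gives

$$\max_i\|\lambda_i\cdot w\|\,|\langle h_i,\xi\rangle|\ge\kappa\|w\||\xi|\qquad(w\in Y^m).\tag{3}$$

The constants $c,c_1,\mu$ and those implied by $\lesssim$ depend only on the *data* $Y,\ell,n,m,N,\kappa$.

A *divided difference of $g$ along $h_i$* is a $k$th divided difference of $t\mapsto g(x+th_i)$ at $k+1$ distinct nodes. It does not change when an element of $\mathcal P$ is added to $g$. We study the inequality

$$d_C(\lambda_i\cdot w)\le L+\epsilon_0\|w\|\tag{4}$$

for such differences $w$, always with $\epsilon_0\le\kappa/(2b)$.

**Theorem 3.1.** There is $\epsilon_0>0$, depending only on the data, with the following property. Let $E$ be compact with $|E|>0$, let $g:E\to Y^m$ be continuous, and let $0\le L<\infty$. Assume (4) for each $i$ and each divided difference of $g$ along $h_i$ with nodes in $E$. Then $g$ agrees with a $C^{k-1,1}$ mapping on a compact subset of $E$ of positive measure.

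The first two lemmas show that a large value of $g-P$ persists on a set of definite measure. For $s>0$ and $j\in\{-1,1,2\}$, let $I_j(s)=\{t:|t-js/3|\le s/12\}$.

**Lemma 3.1.** Let $y_j=y+t_jh_i$ with $t_j\in I_j(s)$. Assume that the divided differences of $q$ with nodes among $y,y_{-1},y_1,y_2$ satisfy (4), and that $\|\lambda_i\cdot q(y)\|\ge\kappa\|q(y)\|$. Then
$$\|q(y)\|\lesssim Ls^k+\max_j\|q(y_j)\|.$$

**Proof.** Use the nodes $(0,t_1)$ and $(t_{-1},0)$ if $k=1$, and $(0,t_1,t_2)$ and $(t_{-1},0,t_1)$ if $k=2$. Each difference has the form
$$\alpha q(y)+O\big(s^{-k}\max_j\|q(y_j)\|\big),\qquad|\alpha|\ge s^{-k},$$
and the two values of $\alpha$ have opposite signs. By (1), one of them satisfies $d_C(\alpha\lambda_i\cdot q(y))\ge(\kappa/b)|\alpha|\|q(y)\|$. Insert this in (4) and use $\epsilon_0\le\kappa/(2b)$. □

**Lemma 3.2.** Let $E$, $g$, $L$ be as in Theorem 3.1, with any $\epsilon_0\le\kappa/(2b)$. There are $c>0$, a compact set $F\subseteq E$ with $|F|>0$, and $r_0>0$ such that the following holds. If $y\in F$, $0<r\le r_0$, $P\in\mathcal P$, and $q=g-P$ satisfies $\|q(y)\|\ge Lr^k/c$, then
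$$\big|\{z\in E\cap B(y,r):\|q(z)\|\ge c\|q(y)\|\}\big|\ge cr^n.$$

**Proof.** The density theorem on lines and the theorems of Fubini and Egorov give compact sets $E=E_0\supseteq\dots\supseteq E_n=:F$ of positive measure and $r_0>0$ such that
$$|\{t\in[-s,s]:z+th_i\notin E_j\}|\le s/12$$
for all $z\in E_{j+1}$, $s\le r_0$ and $i$.

Lemma 3.1 gives $c_1\in(0,1)$ with the following property. Suppose that $z\in E_{j+1}$, $\|q(z)\|\ge Ls^k/c_1$ and $\|\lambda_i\cdot q(z)\|\ge\kappa\|q(z)\|$. Then on one of the three intervals $I_{-1}(s),I_1(s),I_2(s)$, every $t$ with $z+th_i\in E_j$ satisfies $\|q(z+th_i)\|\ge c_1\|q(z)\|$. These $t$ have measure at least $s/12$.

Let $s=r/(2n)$ and $c\le c_1^n$. We choose $i_1,\dots,i_n$ successively so that each $h_{i_j}$ is at distance at least $\kappa$ from the span of its predecessors, and
$$T_j=\Big\{t\in[-s,s]^j:\ z(t):=y+\sum_{l\le j}t_lh_{i_l}\in E_{n-j},\ \ \|q(z(t))\|\ge c_1^j\|q(y)\|\Big\}$$
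has measure at least $(s/(12N))^j$. Here $T_0$ is a point of measure one.

Given $T_j$ with $j<n$, take $\xi\in S$ orthogonal to the directions already chosen. By (3), some index $i_{j+1}$ satisfies $|\langle h_{i_{j+1}},\xi\rangle|\ge\kappa$, and $\|\lambda_{i_{j+1}}\cdot q(z(t))\|\ge\kappa\|q(z(t))\|$ on a subset of $T_j$ of measure at least $|T_j|/N$. The preceding paragraph and Fubini's theorem give the bound for $T_{j+1}$.

Finally, the Jacobian of $t\mapsto z(t)$ on $T_n$ has modulus at least $\kappa^n$. Decreasing $c$ completes the proof. □

The next lemma shows that almost one-sided bounds make the mean oscillation small at a prescribed variable scale.

**Lemma 3.3.** Let $\rho:\mathbb R^n\to(0,1]$ be 1-Lipschitz with $\inf\rho>0$. Put $B_x=B(x,\rho(x))$ and $U=B(0,1)$. Let $G:\mathbb R^n\to Y^m$ be bounded, Borel and zero outside $U$. Let $0<\epsilon\le 1$, and let $Z$ be a Borel set with $|Z|\le\epsilon$. Assume that:

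(a) for every $x$ there is $P\in\mathcal P$ with $\|G-P\|\le\rho(x)^k$ on $B_x$;

(b) $d_C(\lambda_i\cdot w)\le\epsilon(1+\|w\|)$ for each $i$ and each divided difference $w$ of $G$ along $h_i$ whose nodes lie in one set $B_x\setminus Z$.

If the balls $B_j=B_{x_j}\subseteq U$ have disjoint doubles, then
$$\sum_j\rho(x_j)^{-k}\inf_{P\in\mathcal P}\int_{B_j}\|G-P\|\lesssim\epsilon^{1/8}.\tag{5}$$

**Proof.** Put $\eta=\epsilon^{1/4}$. We first construct bounded, compactly supported Borel functions $a_i,z_i$ with

$$\lambda_i\cdot G=a_i+z_i,\qquad \|\partial_{h_i}^ka_i\|_{L^2}+\|\rho^{-k}z_i\|_{L^2}+\|\rho^{-k}z_i\|_{L^1}\lesssim\eta^{1/2}.\tag{6}$$

*Step 1: Cancellation on a line.* Fix $i$ and a line $x+\mathbb Rh_i$ with $x\perp h_i$. Identify it with $\mathbb R$, and let $u=\lambda_i\cdot G$ on it. Let $\sigma$ solve $\sigma'=\rho(\sigma)/12$, $\sigma(0)=0$. Since $\log\rho(\sigma)$ is $1/12$-Lipschitz, points whose parameters differ by at most $3$ have comparable values of $\rho$, and each lies in the ball attached to the other. For Borel $\phi\ge0$, put
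$$S_\theta\phi=\sum_{j\in\mathbb Z}(\rho\phi)(\sigma(\theta+j)),\qquad\text{so that}\qquad\int_0^1S_\theta\phi\,d\theta=12\int\phi\,dt.\tag{7}$$

Let $\theta,\theta'\in[0,1)$ satisfy $\operatorname{dist}(\theta-\theta',\mathbb Z)\ge\eta$. List $\sigma(\theta+\mathbb Z)\cup\sigma(\theta'+\mathbb Z)$ in increasing order as $(s_l)$. Put $w_l=[s_l,\dots,s_{l+k}]G$ and $\delta_l=\lambda_i\cdot w_l$.

The gaps satisfy $\eta\rho(s_l)\lesssim s_{l+1}-s_l\lesssim\rho(s_l)$. So (a) gives $\|w_l\|\lesssim\eta^{-k}$, and then (b) gives
$$d_C(\delta_l)\lesssim\eta^{-k}\Big(\epsilon+\sum_{j=0}^k1_Z(s_{l+j})\Big).$$
Also, $w_l=0$ unless $s_l\in B(0,2)$, and the sum of $\rho(s_l)$ over these nodes is $\lesssim1$.

The sum $\sum_l(s_{l+k}-s_l)\delta_l$ telescopes to zero. Apply the first inequality in (1) to each of its terms and add. The terms containing $\ell$ cancel, and we obtain

$$\sum_l\rho(s_l)\|\delta_l\|\lesssim\eta^{-k-1}(\epsilon+S_\theta1_Z+S_{\theta'}1_Z).\tag{8}$$

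*Step 2: Interpolation.* Let $t_j=\sigma(\theta+j)$. Let $p_j$ be the polynomial of degree less than $k$ interpolating $u$ at $t_j,\dots,t_{j+k-1}$. Fix a smooth function $\zeta$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Define a smooth function on the line by
$$a^\theta(t)=p_j(t)+\zeta\Big(\frac{t-t_j}{t_{j+1}-t_j}\Big)\big(p_{j+1}(t)-p_j(t)\big),\qquad t_j\le t\le t_{j+1}.$$
Put
$$e_\theta=\|(a^\theta)^{(k)}\|+\rho^{-k}\|u-a^\theta\|.$$
The construction reproduces polynomials of degree less than $k$, so (a) gives $e_\theta\lesssim1$. Moreover, $e_\theta=0$ outside $B(0,2)$. Newton's formulas read
$$p_{j+1}(t)-p_j(t)=(t_{j+k}-t_j)\,[t_j,\dots,t_{j+k}]u\prod_{l=1}^{k-1}(t-t_{j+l}),$$
$$u(t)-p_j(t)=[t_j,\dots,t_{j+k-1},t]u\prod_{l=0}^{k-1}(t-t_{j+l}).$$
Hence, for $t_j<t<t_{j+1}$,
$$e_\theta(t)\lesssim\|[t_j,\dots,t_{j+k}]u\|+\|[t_j,\dots,t_{j+k-1},t]u\|.$$

If $t\in\sigma(\theta'+\mathbb Z)$, both differences on the right are convex combinations of the $\delta_l$ whose nodes lie in $[t_j,t_{j+k}]$. So $S_{\theta'}e_\theta$ is bounded by a constant times the right side of (8). For the excluded $\theta'$, which have measure at most $2\eta$, we use $S_{\theta'}e_\theta\lesssim1$.

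The function $\sigma$ depends continuously on the line, so all these functions are jointly Borel. Integrate over $\theta$, $\theta'$ and the lines meeting $U$. By (7),
$$\int_0^1\int_{\mathbb R^n}e_\theta\,dx\,d\theta\lesssim\eta+\eta^{-k-1}\epsilon\lesssim\eta.$$
Choose $\theta$ with $\int e_\theta\lesssim\eta$. Then $\int e_\theta^2\lesssim\eta$, and (6) holds with $a_i=a^\theta$.

*Step 3: Inversion.* By (2), the matrix $Q(\xi)=\sum_i\langle h_i,\xi\rangle^{2k}\lambda_i\lambda_i^{\top}$ satisfies $Q(\xi)\ge\kappa^{2k}|\xi|^{2k}I$. Let $\mathcal T_i$ be the Fourier multiplier with the $\mathbb R^m$-valued symbol $\langle h_i,\xi\rangle^{2k}Q(\xi)^{-1}\lambda_i$. Then
$$G=\sum_i\mathcal T_ia_i+\sum_i\mathcal T_iz_i.$$
We estimate the left side of (5) for each summand, writing $r_j=\rho(x_j)$.

For $|\alpha|=k$, the function $\partial^\alpha\mathcal T_ia_i$ is obtained from $\partial^k_{h_i}a_i$ by the multiplier $\xi^\alpha\langle h_i,\xi\rangle^kQ(\xi)^{-1}\lambda_i$. By (F2) and (6), $\|D^k\mathcal T_ia_i\|_{L^2}\lesssim\eta^{1/2}$. Poincaré's inequality bounds the contribution of $\mathcal T_ia_i$ by a constant times
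$$\sum_j\int_{B_j}\|D^k\mathcal T_ia_i\|\lesssim\eta^{1/2}.$$

For each $j$, split $z_i$ into its parts inside and outside $2B_j$. Since $\rho\le3r_j$ on $2B_j$, (F2) bounds the contribution of the inner parts by a constant times
$$\sum_j|B_j|^{1/2}\|\rho^{-k}z_i\|_{L^2(2B_j)}\lesssim\eta^{1/2}.$$

For the outer part, subtract the Taylor polynomial of degree $k-1$ at $x_j$ and use the kernel bound in (F2). If $x\in B_j$ and $y\notin2B_j$, then $|x-y|+\rho(y)\le3|y-x_j|$. So the outer parts contribute at most a constant times
$$\sum_j|B_j|\int_{(2B_j)^c}\frac{\|z_i(y)\|\,dy}{|y-x_j|^{n+k}}\lesssim\iint\frac{\|z_i(y)\|\,dx\,dy}{(|x-y|+\rho(y))^{n+k}}\lesssim\int\rho^{-k}\|z_i\|\lesssim\eta^{1/2}.$$
This proves (5). □

**Proof of Theorem 3.1.** Take $F$, $r_0$, $c$ from Lemma 3.2. Let $\gamma>0$ be small, to be fixed in terms of the data. Rescale about a density point of $F$, and then multiply $g$ by a small positive number. We may thus assume that
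$$|U\setminus F|\le\gamma^n,\qquad r_0\ge1,\qquad\|g\|\le\gamma^k,\qquad L\le\gamma\le c.$$
Put $D=(F\cap U)\cup U^c$. Define $G=g$ on $F\cap U$ and $G=0$ on $U^c$.

*Step 1: The stopping scale.* Fix $\mu>0$ with $4^n\mu\le c/2$ and $\mu\le|U|/2$. Call a ball $B$ of radius $r$:

- *sparse* if $|B\setminus D|>\mu r^n$;
- *rough* if no $P\in\mathcal P$ satisfies $\|G-P\|\le r^k$ on $B\cap D$.

A ball is *bad* if it is sparse or rough, and *good* otherwise. Every bad ball meets $U$ and has radius $\lesssim\gamma$. Set
$$\rho_0(x)=\sup\{(2r-|x-y|)^+:B(y,r)\text{ is bad}\},$$
with $\sup\emptyset=0$, and let $\rho=\rho_0+\tau$, where $0<\tau<\gamma$. Then $\rho$ is 1-Lipschitz, $\rho\lesssim\gamma$, and $B(x,r)$ is good whenever $r>\rho_0(x)$.

*Step 2: Extension of $G$.* We use the elementary fact that an element of $\mathcal P$ bounded by $M$ on half of a ball is $\lesssim M$ on the whole ball.

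Cover $U$ by finitely many balls $B(y_l,\rho(y_l)/2)$. Let $P_l$ be a polynomial furnished by the good ball $B_{y_l}$. For $y\notin D$, put $G(y)=P_l(y)$, using the first ball of the cover that contains $y$.

If such a point $y$ lies in $B_x$, then $\rho(y_l)\le4\rho(x)$ and $B_{y_l}\subseteq7B_x$. Let $P$ be furnished by the good ball $7B_x$. Then $\|P-P_l\|\lesssim\rho(x)^k$ on $D\cap B_{y_l}$, and hence on $B_{y_l}$. Therefore $\|G-P\|\lesssim\rho(x)^k$ on $B_x$.

Let $Z=D^c\cup\{x:||x|-1|\le2\sup\rho\}$, so that $|Z|\lesssim\gamma$. Each set $B_x\setminus Z$ lies in $F\cap U$ or in $U^c$. Thus $G$, divided by a constant depending on the data, satisfies Lemma 3.3 with $\epsilon\lesssim\epsilon_0+\gamma$.

*Step 3: The bad set is small.* Let $\rho_0(x)>2\tau$. Choose a bad ball $B(y,r)$ with $2r-|x-y|>\rho_0(x)-\tau/2$. Then $x\in B_y$ and
$$2r<\rho(y)\le\rho_0(x)+|x-y|+\tau<2r+3\tau/2<4r.$$
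By Vitali's lemma, there are bad balls $B(x_j,r_j)$ with $2r_j<\rho(x_j)<4r_j$ such that the balls $B_j=B_{x_j}$ have disjoint doubles and the balls $10B_j$ cover $\{\rho_0>2\tau\}$.

The $B_j$ not contained in $U$ lie in a shell of width $\lesssim\gamma$ around $\partial U$, so their total measure is $\lesssim\gamma$. The sparse balls satisfy $\sum r_j^n\le\gamma^n/\mu$.

Consider a remaining $j$ and any $P\in\mathcal P$. There is $y\in F\cap B(x_j,r_j)$ with $\|g(y)-P(y)\|>r_j^k$. By Lemma 3.2, $\|g-P\|\ge cr_j^k$ on a subset of $B_j$ of measure at least $cr_j^n$. Since $B_j$ is good, $|B_j\setminus F|\le\mu(4r_j)^n\le cr_j^n/2$. Consequently,
$$\int_{B_j}\|G-P\|\ge c^2r_j^{n+k}/2.$$
Apply (5), add the three contributions and let $\tau\to0$. This gives
$$|\{\rho_0>0\}|\lesssim\gamma+(\epsilon_0+\gamma)^{1/8}.$$
Fix $\epsilon_0$ and $\gamma$ so small that $F\cap U\cap\{\rho_0=0\}$ contains a compact set $K$ of positive measure.

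*Step 4: Conclusion.* All balls centered at $x\in K$ are good. The polynomials furnished by $B(x,r)$ and $B(x,r/2)$ differ by $\lesssim r^k$ on $B(x,r)$. Along dyadic radii they therefore converge to some $P_x\in\mathcal P$, and
$$\|G(y)-P_x(y)\|\lesssim|y-x|^k\qquad(y\in D).$$
For $x,y\in K$, it follows that $\|P_x-P_y\|\lesssim|x-y|^k$ on $D\cap B(x,|x-y|)$, and hence on the whole ball. Now apply (F3). □

**Remark 3.1.** The last integral in the proof of Lemma 3.3 is of Marcinkiewicz type, as in the classical pointwise differentiability theory (Ref. 22, Chapters I and VIII). Choosing interpolation nodes by averaging is a familiar device for fields of bounded deformation; see Ref. 13.

## 4. First and Second-Order Differentiability

**Theorem 4.1.** Assume that $Y$ is a separable UMD space and $C$ is well-based. Let $n,m\ge1$ and $k\in\{1,2\}$. Then any mapping $f:\mathbb R^n\to Y^m$ has an expansion of order $k$ at almost every point where it has a nondegenerate approximation of order $k$.

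**Proof.** Let $E$ be the set of these points, and let $A_x$ be such an approximation at $x\in E$. Put $R(x,y)=f(y)-f(x)$ if $k=1$, and $R(x,y)=f(y)-f(x)-f'(x)(y-x)$ if $k=2$.

*Step 1: Reduction to countably many cases.* Fix $x\in E$. For $p\in\mathbb N$ and a closed ball $\Lambda\subseteq\mathbb R^m$ with rational center and radius, let
$$H_{p,\Lambda}=\Big\{h\in S:\ \exists\lambda\in\Lambda,\ \sup_{w\in A_x[h]}d_C(\lambda\cdot w)\le p\Big\}.$$
These sets are closed. Call $h$ *generic* if it lies on the boundary of none of them. Generic directions are dense by Baire's theorem.

By nondegeneracy, for any unit vectors $v$ and $\xi$ there are a generic $h$ and a vector $\lambda$ controlling $A_x$ in the direction $h$, with $|\lambda|<1$, $\langle\lambda,v\rangle<0$ and $\langle h,\xi\rangle\ne0$. By compactness, there are $N$ such pairs and a rational $\kappa>0$ with

$$\max_i\,(-\langle\lambda_i,v\rangle)\,|\langle h_i,\xi\rangle|>\kappa\qquad(|v|=|\xi|=1).\tag{9}$$

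Let $\epsilon_0$ be given by Theorem 3.1 for these $N$ and $\kappa$. Replace each $\lambda_i$ by the center of a rational ball $\Lambda_i$ containing it, of radius at most $\epsilon_0$. For large $p$, the direction $h_i$ is interior to $H_{p,\Lambda_i}$. Replace $h_i$ by a nearby interior point from a fixed countable dense subset of $S$. If these changes are small, (9) and $|\lambda_i|\le1$ persist.

For $h$ near $h_i$ and $w\in\operatorname{co}A_x[h]$, convexity of $d_C$ now gives

$$d_C(\lambda_i\cdot w)\le p+\epsilon_0\|w\|.\tag{10}$$

By Definition 2.1, after increasing $p$, inequality (10) holds for
$$w=t^{-k}R(x,x+th),\qquad h\in H_i:=\{h\in S:|h-h_i|<1/p\},\quad0<t<1/p.$$
If $k=2$, we may also require (10) for the divided difference of $f$ at $x-sh_i$, $x$, $x+th_i$ with $0<s,t<1/p$. Indeed, this difference is a convex combination of $s^{-2}R(x,x-sh_i)$ and $t^{-2}R(x,x+th_i)$, and $A_x[-h_i]=A_x[h_i]$. We call $x$ the *base* of this difference. For $k=1$, the base is the first node.

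There are only countably many choices of $N,\kappa,\lambda_i,h_i,p$. So we may assume that they are the same for all $x\in E$.

*Step 2: A comparison estimate.* By (9), the convex hull of the $\lambda_i$ contains $B(0,\kappa)$. Together with (1), this gives
$$\|z\|\le(b/\kappa)\max_id_C(\lambda_i\cdot z)\qquad(z\in Y^m).$$
For $0<t<1/p$, let $\Gamma_i(y,t)=\{y-sh:h\in H_i,\ 0<s<t\}$. Suppose that for each $i$ there is $x_i\in E\cap\Gamma_i(y,t)$ with $\|R(x_i,y)-z\|\le\tau$. Then (10) and $\epsilon_0\le\kappa/(2b)$ imply

$$\|z\|\le(2b/\kappa)(2\tau+pt^k).\tag{11}$$

Almost every point of an arbitrary set $E'$ is a point of outer density one of $E'$. If $x_0$ is such a point and $\theta>0$ is fixed, then $E'$ meets every $\Gamma_i(y,\theta|y-x_0|)$ for all $y\neq x_0$ close to $x_0$. This holds because these open sets have measure comparable to $|y-x_0|^n$.

*Step 3: Continuity almost everywhere on $E$.* For $k=2$ this is automatic. Let $k=1$. Since $Y$ is separable, almost every $x_0\in E$ is a point of outer density one of
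$$\{x\in E:\|f(x)-f(x_0)\|<\tau\}$$
for every $\tau>0$. Apply (11) with $z=f(y)-f(x_0)$ and $t=|y-x_0|$. Letting $y\to x_0$ and then $\tau\to0$ proves continuity at $x_0$.

*Step 4: The expansion.* The set $W$ of continuity points of $f$ is Borel. Suppose that the set $E'$ of points of $E\cap W$ without an expansion has positive outer measure. Take a measurable hull of $E'$ inside $W$, and a compact subset $K_0$ of this hull with positive measure and diameter less than $1/p$.

The bases of the divided differences along the $h_i$ that have nodes in $K_0$ and violate (10) form a $\sigma$-compact set. This set misses $E'$, so it is null. Apply Theorem 3.1 to a compact subset of positive measure of its complement in $K_0$. We obtain a compact set $K\subseteq K_0$ with $|K|>0$ and a mapping $\varphi\in C^{k-1,1}$ with $f=\varphi$ on $K$.

Let $E''$ consist of the points of $E'\cap K$ that are density points of $K$. It has positive outer measure. If $k=2$, then $f'=\varphi'$ on $E''$. So in both cases,
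$$R(x,y)=f(y)-\varphi(y)+O(|y-x|^k),$$
uniformly for $x\in E''$. By (F1), $\varphi$ has an expansion of order $k$ at some $x_0\in E''$ where $E''$ has outer density one.

Apply (11) with $z=f(y)-\varphi(y)$ and $t=\theta|y-x_0|$. Letting $y\to x_0$ and then $\theta\to0$ gives $f(y)-\varphi(y)=o(|y-x_0|^k)$. Thus $f$ has an expansion at $x_0\in E'$, a contradiction. □

By Remark 2.1, the case $Y=\mathbb R$ is an alternative of Denjoy–Young–Saks type for vector-valued mappings.

**Corollary 4.1.** Let $f:\mathbb R^n\to\mathbb R^m$ be arbitrary. At almost every $x$, at least one of the following holds:

(i) $f$ is Fréchet differentiable at $x$;

(ii) for each first-order approximation $A$ of $f$ at $x$, some $v\ne0$ is a recession direction of $\operatorname{clco}A[h]$ for a dense set of $h$.

**Example 4.1.** Let $A\subseteq L(\mathbb R^n,\mathbb R^m)$ be convex and let $M\in A$. Suppose that $v\ne0$ is a recession direction of $\operatorname{cl}A[h]$ for almost every $h$. The mapping
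$$f(x)=Mx+1_{\mathbb Q^n}(x)\,v$$
is nowhere continuous. Yet for almost every $x$ we have $f(y)-f(x)\in\operatorname{cl}A[y-x]$ for all $y$, so $A$ approximates $f$ at $x$. A dense semialgebraic set has full measure. Hence a nonempty convex semialgebraic set of matrices forces differentiability almost everywhere if and only if it is nondegenerate.

**Remark 4.1.** At each point where Theorem 4.1 gives a second-order expansion, there is one bilinear mapping $M_0$ such that $(\{f'(x)\},\{M_0\})$ is a second-order approximation and $M_0(h,h)\in\operatorname{cl}A_x[h]$ for all $h$. Singletons satisfy both compactness assumptions of Ref. 1. So the optimality conditions of that paper apply at these points with no recession terms, whether or not $A_x$ has any compactness property. A particular solution of (P) may of course lie in the exceptional null set.

**Theorem 4.2.** Assume that $Y$ is a separable UMD space and $C$ is well-based. Then statement (iv) of Theorem 2.1 holds.

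**Proof.** Take $m=1$, $k=2$, $h_i=e_i$, and $\lambda_i=\pm1$ such that $\lambda_if$ is $C$-convex in $x_i$. Then (2) holds, and (4) holds with $L=0$. By Theorem 3.1 and exhaustion, $\mathbb R^n$ is covered up to a null set by countably many compact sets $K$, on each of which $f$ equals some $\varphi\in C^{1,1}$.

Let $x_0$ be a density point of $K$ at which $\varphi$ has an expansion of order $2$. The mapping $q=f-\varphi$ vanishes on $K$ and satisfies (4) on $\mathbb R^n$ for some $L$. Fix $\theta>0$ and put $s=\theta|y-x_0|$. If $y$ is close to $x_0$, density gives $a\in[-s/12,s/12]^n$ such that
$$y+a+(s/3)\{-1,1,2\}^n\subseteq K.$$
Applying Lemma 3.1 in each coordinate in turn yields $\|q(y)\|\lesssim Ls^2$. Since $\theta$ is arbitrary, $q(y)=o(|y-x_0|^2)$. □

**Remark 4.2.** Let $C$ be well-based, and let $f$ be locally Lipschitz and jointly $C$-convex. Then the Radon–Nikodým property of $Y$ suffices; compare Ref. 23. At a point of differentiability, the remainder $R(x,y)=f(y)-f(x)-f'(x)(y-x)$ lies in $C$. Alexandrov's theorem for $\ell\circ f$ therefore gives $\|R(x,y)\|\le\ell(R(x,y))=O(|y-x|^2)$ for almost every $x$. On small compact sets where this bound is uniform, (F3) replaces Theorem 3.1, and the rest of the preceding proof is unchanged. So, for a well-based cone with nonempty interior in a separable reflexive space without UMD, Alexandrov's theorem holds in this form while Mignot's theorem fails.

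## 5. Necessity of the Conditions on the Space and the Cone

Put $h=(1,1)\in\mathbb R^2$, and write $u_{ij}=\partial_i\partial_ju$.

**Lemma 5.1.** Assume that $C$ is not well-based or that $Y$ is not UMD. For every $K>0$ there is a smooth $\mathbb Z^2$-periodic mapping $u:\mathbb R^2\to Y$ such that
$$u_{11},\,-u_{22}\in C+B_Y\ \text{ everywhere},\qquad|\{x\in[0,1]^2:\|\partial_h^2u(x)\|>K\}|\ge1/20.$$

**Proof.** (a) Let $C$ not be well-based. By separation, $0$ lies in the closed convex hull of the unit vectors of $C$. Choose a convex combination $\sum a_iy_i$ of such vectors with norm at most $1/(K+2)$. Fix a smooth function $\chi:(0,1)\to[0,1]$ with compact support, equal to $1$ on half of the interval.

Divide $[0,1]$ into intervals of lengths $a_i$. On the $i$th interval, let $\omega$ be $(K+2)y_i$ times the rescaled $\chi$. Extend $\omega$ periodically. Its mean $\bar\omega$ has norm at most $1$. A periodic solution $u=u(x_1)$ of $u''=\omega-\bar\omega$ has the required properties.

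(b) Let $Y$ not be UMD. In the notation of Definition 2.3, put
$$F_j=\sum_{i\le j}r_iv_i,\qquad G_j=\sum_{i\le j}\varepsilon_ir_iv_i\qquad(j\le J).$$
We claim that for each $\delta\in(0,1)$ there are such sums with

$$\|F_J\|\le\delta\ \text{ everywhere},\qquad\mathbb P(\|G_J\|>1)>1/10.\tag{12}$$

Suppose that this fails for some $\delta$, and consider arbitrary sums. Put $G_j^*=\max_{i\le j}\|G_i\|$, define $F_j^*$ likewise, and let
$$W_j=\max_{i\le j}(\|F_{i-1}\|+\|v_i\|)\le3F_J^*.$$
For $t>0$, multiply $v_j$ by the indicator of
$$\{t<G_{j-1}^*\le3t,\ W_j\le\delta t/2\},$$
which depends only on $r_1,\dots,r_{j-1}$. The new sums satisfy $\|\tilde F_J\|\le\delta t$ everywhere, and $\|\tilde G_J\|>t$ on $\{G_J^*>3t,\ W_J\le\delta t/2\}$.

Condition on the signs up to the first $j$ with $\|G_j\|>t$. The failure of (12) then gives
$$\mathbb P(G_J^*>3t)\le\tfrac1{10}\mathbb P(G_J^*>t)+\mathbb P(6F_J^*>\delta t).$$
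Multiplying by $2t$ and integrating, we obtain
$$\big(\tfrac19-\tfrac1{10}\big)\mathbb E(G_J^*)^2\le36\delta^{-2}\,\mathbb E(F_J^*)^2.$$
By Doob's inequality, $Y$ is UMD, a contradiction. This proves the claim.

Take sums satisfying (12). Extend each $v_j$ to $[-1,1]^{j-1}$ so that it is affine in each variable. Then $F_J$ and $G_J$ extend in the same way, and $\|F_J\|\le\delta$ on $[-1,1]^J$.

Let $\psi:\mathbb R\to[-1,1]$ be smooth, with $\psi(t+1/2)=-\psi(t)$ and $\psi=1$ on $[\iota,1/2-\iota]$, where $\iota>0$ is so small that $(1-4\iota)^J>1/2$. Let $\Psi$ be a 1-periodic solution of $\Psi''=\psi$. For a large integer $M$, put
$$\theta_j=M^j(x_1+\varepsilon_jx_2),\qquad\psi_j=\psi(\theta_j),\qquad u=\sum_{j\le J}M^{-2j}\Psi(\theta_j)\,v_j(\psi_1,\dots,\psi_{j-1}).$$
Up to uniform errors $O(1/M)$, both $u_{11}$ and $u_{22}$ equal $F_J(\psi_1,\dots,\psi_J)$, and $u_{12}$ equals $G_J(\psi_1,\dots,\psi_J)$.

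As $M\to\infty$, the vector $(\theta_j)$ becomes equidistributed modulo $\mathbb Z^J$, since each nontrivial character eventually has integral zero. Hence, for $\delta\le1/8$ and large $M$, we have $\|u_{11}\|,\|u_{22}\|\le2\delta$ everywhere, and $\|\partial_h^2u\|>1$ on a subset of $[0,1]^2$ of measure at least $1/20$. Take $\delta\le1/(2K)$ and divide $u$ by $2\delta$. □

**Proof of Theorem 2.1.** Theorems 4.1 and 4.2 show that (i) implies (ii) and (iv). Example 2.1 shows that (ii) implies (iii). Assume now that (i) fails.

Let $t_0=1$. We define inductively
$$U_j(x)=2^{-j}N_j^{-2}u^{(j)}(N_jx),\qquad V_j=U_1+\dots+U_j,\qquad V_0=0,$$
by three successive choices.

1. Take $u^{(j)}$ from Lemma 5.1 with $2^{-j}K\ge j+1+\|\partial_h^2V_{j-1}\|_\infty$.
2. Choose an integer $N_j\ge j$ with $\|U_j\|_{C^1}\le2^{-j}t_{j-1}^2$.
3. Choose $0<t_j<t_{j-1}/2$ so that the second central difference quotient of $V_j$, in the direction $h$ and with step $t_j$, is uniformly within $1$ of $\partial_h^2V_j$.

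The sequence $V_j$ converges in $C^1$ to a mapping $V$, and $\|V-V_j\|_\infty\le t_j^2$. Therefore
$$t_j^{-2}\,\|V(x+t_jh)-2V(x)+V(x-t_jh)\|\ge j-4$$
on a set occupying at least $1/20$ of each square of the grid with side $1/N_j$. By the density theorem, almost every point belongs to infinitely many of these sets. At such points $V$ has no expansion of order $2$.

Choose $e\in Y$ with $e+B_Y\subseteq C$, and define on $\mathbb R^n$
$$f(x)=V(x_1,x_2)+\tfrac12(x_1^2-x_2^2)e,\qquad T=(\partial_1f,\,-\partial_2f,\,0,\dots,0).$$
With $V_j$ in place of $V$, we have $f_{11}\in C$ and $-f_{22}\in C$, and so
$$\xi\cdot T'(x)\xi=\xi_1^2f_{11}(x)-\xi_2^2f_{22}(x)\in C\qquad(\xi\in\mathbb R^n).$$
Passing to the limit, $f$ is $C$-convex in $x_1$, $C$-concave in $x_2$ and constant in the other variables, and $T$ is continuous and $C$-monotone.

Almost everywhere, $f$ has no expansion of order $2$. Differentiability of $T$ at a point would give such an expansion there. So the conclusions of (iii) and (iv) fail almost everywhere. By Example 2.1, the conclusion of (ii) also fails almost everywhere for $T$. □

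## References

1. KHANH, P. Q., and TUAN, N. D., *First and Second-Order Optimality Conditions Using Approximations for Nonsmooth Vector Optimization in Banach Spaces*, Journal of Optimization Theory and Applications, Vol. 130, pp. 289–308, 2006.

2. JOURANI, A., and THIBAULT, L., *Approximations and Metric Regularity in Mathematical Programming in Banach Spaces*, Mathematics of Operations Research, Vol. 18, pp. 390–400, 1993.

3. ALLALI, K., and AMAHROQ, T., *Second-Order Approximations and Primal and Dual Necessary Optimality Conditions*, Optimization, Vol. 40, pp. 229–246, 1997.

4. CHEN, G. Y., and YANG, X. Q., *The Vector Complementary Problem and Its Equivalences with the Weak Minimal Element in Ordered Spaces*, Journal of Mathematical Analysis and Applications, Vol. 153, pp. 136–158, 1990.

5. MIGNOT, F., *Contrôle dans les Inéquations Variationelles Elliptiques*, Journal of Functional Analysis, Vol. 22, pp. 130–185, 1976.

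6. SAKS, S., *Theory of the Integral*, 2nd Edition, Monografie Matematyczne, Warsaw, 1937.

7. BORWEIN, J. M., BURKE, J. V., and LEWIS, A. S., *Differentiability of Cone-Monotone Functions on Separable Banach Space*, Proceedings of the American Mathematical Society, Vol. 132, pp. 1067–1076, 2004.

8. ZAJÍČEK, L., *Properties of Hadamard Directional Derivatives: Denjoy–Young–Saks Theorem for Functions on Banach Spaces*, arXiv:1308.2415, 2013.

9. DUDA, J., *Cone Monotone Mappings: Continuity and Differentiability*, Nonlinear Analysis, Vol. 68, pp. 1963–1972, 2008.

10. HAJŁASZ, P., *On Approximate Differentiability of Functions with Bounded Deformation*, Manuscripta Mathematica, Vol. 91, pp. 61–72, 1996.

11. AMBROSIO, L., COSCIA, A., and DAL MASO, G., *Fine Properties of Functions with Bounded Deformation*, Archive for Rational Mechanics and Analysis, Vol. 139, pp. 201–238, 1997.

12. ARROYO-RABASA, A., *Slicing and Fine Properties for Functions with Bounded $\mathcal A$-Variation*, arXiv:2009.13513, 2020.

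13. CHAMBOLLE, A., and CRISMALE, V., *A Characterization of Generalized Functions of Bounded Deformation*, arXiv:2502.10861, 2025.

14. ORNSTEIN, D., *A Non-Inequality for Differential Operators in the $L_1$ Norm*, Archive for Rational Mechanics and Analysis, Vol. 11, pp. 40–49, 1962.

15. GEISS, S., MONTGOMERY-SMITH, S., and SAKSMAN, E., *On Singular Integral and Martingale Transforms*, Transactions of the American Mathematical Society, Vol. 362, pp. 553–575, 2010.

16. CASTRO, A. J., and HYTÖNEN, T. P., *Bounds for Partial Derivatives: Necessity of UMD and Sharp Constants*, arXiv:1406.2832, 2014.

17. KALTON, N., KONYAGIN, S. V., and VESELÝ, L., *Delta-Semidefinite and Delta-Convex Quadratic Forms in Banach Spaces*, arXiv:math/0605549, 2006.

18. BURKHOLDER, D. L., *A Geometrical Characterization of Banach Spaces in Which Martingale Difference Sequences Are Unconditional*, Annals of Probability, Vol. 9, pp. 997–1011, 1981.

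19. BOURGAIN, J., *Some Remarks on Banach Spaces in Which Martingale Difference Sequences Are Unconditional*, Arkiv för Matematik, Vol. 21, pp. 163–168, 1983.

20. HYTÖNEN, T., VAN NEERVEN, J., VERAAR, M., and WEIS, L., *Analysis in Banach Spaces, Volume I*, Springer, Cham, 2016.

21. McCONNELL, T. R., *On Fourier Multiplier Transformations of Banach-Valued Functions*, Transactions of the American Mathematical Society, Vol. 285, pp. 739–757, 1984.

22. STEIN, E. M., *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

23. DUDA, J., VESELÝ, L., and ZAJÍČEK, L., *On D.C. Functions and Mappings*, Atti del Seminario Matematico e Fisico dell'Università di Modena, Vol. 51, pp. 111–138, 2003.
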